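# The Rank of Predicted Decrease Approximations over Matrix Intervals

Claude

*Autonomous unpublished manuscript*

**Abstract**

Beck, Pauwels and Sabach showed that, over a box in $\mathbb R^d$ cut by $m$ linear equations, changing $m+1$ coordinates secures a fraction $1/d$ of the decrease predicted by the conditional gradient method. We determine how far this extends to the non-separable matrix interval $0\preceq Y\preceq I_d$, where the rank of an update replaces its sparsity. Semidefinite rank reduction suggests that rank $O(\sqrt m)$ should suffice, and it does if the upper bound on $Y$ is dropped. With both bounds, the threshold is exactly $2m+2$. This rank secures the fraction $1/d$. For rank $2m+1<d$, no fraction depending only on $d$ and $m$ is possible, and all feasible descent methods can be arbitrarily slow on an affine objective. For $d\ge 4m+2$, the optimal fraction for rank $r\le d$ is $(\lfloor r/2\rfloor-m)_+/d$, up to an absolute constant. Below the threshold, for strictly feasible problems with $\sqrt m\ll r\ll m$ and $d\geq 2m+2$, the optimal fraction is $\kappa^{-(4+o(1))m/r^2}$ up to factors depending on $d$, where $\kappa$ is a condition number.

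**Keywords:** Predicted decrease approximation, working set methods, low-rank updates, semidefinite constraints, lower bounds

## 1 Introduction

### 1.1 Context

A feasible step is a $\frac1\gamma$-predicted decrease approximation (PDA) if it achieves a fraction $\frac1\gamma$ of the largest feasible decrease of the linearized objective. Beck, Pauwels and Sabach [3] derived primal and dual $O(1/k)$ rates from this single property. Their main construction [3, Lemma 2.5] concerns a box with $m$ linear equality constraints. It uses a basic solution of a linear program to obtain a $\frac1d$-PDA step with $m+1$ nonzero entries, whatever the conditioning of the data. They close by asking whether their results extend to more general non-separable settings.

We study this question for the semidefinite counterpart of their model,
$$\min\{F(Y):Y\in C\},\qquad C=\{Y\in\mathbb S^d:\ \mathcal D(Y)=b,\ 0\preceq Y\preceq I\},\tag{1.1}$$
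where $\mathcal D:\mathbb S^d\to\mathbb R^m$ is linear. The dual of the partially strongly convex model of [3] has this form when its nonsmooth term is a nuclear norm. A working set is now a subspace, and a sparse update is one of low rank.

The counterpart of the fundamental theorem of linear programming is the Barvinok–Pataki bound [2, 13], which replaces $m$ nonzero entries by rank $O(\sqrt m)$. One would therefore expect PDA steps of rank $O(\sqrt m)$. We show that this expectation fails.

### 1.2 Contributions

We first find the exact rank threshold for problem (1.1).

- Updates of rank $2m+2$ always achieve the factor $1/d$.
- If $r\le 2m+1<d$, updates of rank $r$ achieve no factor depending only on $d$ and $m$. Moreover, on suitable instances, every feasible descent method with such updates needs arbitrarily many iterations to halve the error of an affine objective.
- If $d\ge4m+2$ and $2m+2\le r\le d$, the optimal factor lies between $t/d$ and $64t/d$, where $t=\lfloor r/2\rfloor-m$.

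We then quantify the loss below the threshold, for strictly feasible problems. For fixed $d\ge 2m+2$, it is polynomial in a condition number $\kappa$. Our upper and lower bounds on the exponent are both asymptotic to $4m/r^2$ when $r/\sqrt m\to\infty$ and $r/m\to0$.

In the same regime we count the updates needed to reach accuracy $\varepsilon$ on a normalized affine objective, without leaving the initial level set. The worst case is $\varepsilon^{-(2+o(1))m/r^2}$, up to a logarithm and factors depending on $d$ and the strict feasibility margin. This is roughly the square root of what the PDA argument gives.

### 1.3 Relations with previous works

**Working sets under linear constraints.** Steps that certify a fraction of the optimality gap were developed for support vector machines in [9] and for several equations in [11, 3]. Related guarantees based on conformal decompositions appear in [15, 14]. All of these use the separability of the bounds. Our procedure in Section 2.2 applies the linear programming idea of [11, 3] after a dilation has restored separability. Its vertex count is the one used in [7].

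**Low-rank conditional gradient methods.** Rank-one and low-rank steps are well understood over the spectrahedron and the trace-norm ball [10, 1, 4, 5, 6]. The extreme points of those sets have rank one, while those of a matrix interval have arbitrary rank. We know of no earlier bound on the rank needed for an approximation factor in (1.1).

**Rank reduction.** Lemma 2.4 below is the argument of Barvinok [2] and Pataki [13], applied to several blocks. We also use the classical dilation of a positive contraction to a projection [8] and the CS decomposition [12]. Our examples show that rank reduction cannot efficiently merge rotations whose angles have very different sizes.

### 1.4 Organization of the paper

Section 2 constructs low-rank PDA steps. Section 3 contains the lower bounds, and Section 4 gives nearly matching upper bounds below the threshold. Section 5 draws the consequences for the methods of [3].

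### 1.5 Notation

The space $\mathbb S^d$ of real symmetric matrices carries the trace inner product, and $\mathcal B_d=\{Y\in\mathbb S^d:0\preceq Y\preceq I\}$. The spectral, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. The Kronecker product is $\otimes$, and $e_j$ is the $j$th canonical vector. We write $\Pi_\theta\in\mathbb S^2$ for the orthogonal projection onto $(\cos\theta,\sin\theta)^T$.

For a tuple $V=(V_1,\dots,V_K)$ of symmetric matrices, inequalities are understood blockwise, and $\operatorname{tr}V$ and $\operatorname{rank}V$ are sums over the blocks. Finally,
$$R_m(K)=2\max\Big\{\sum_{k=1}^Kp_k:\ p_k\in\mathbb Z_{\ge0},\ \sum_{k=1}^K\frac{p_k(p_k+1)}2\le m+1\Big\}.\tag{1.2}$$
This quantity is nondecreasing in $K$ and at most $2m+2$, with equality exactly when $K\ge m+1$. For $K\le m+1$,
$$\max\{2K,\ \sqrt{8K(m+1)}-3K\}\le R_m(K)\le\sqrt{8K(m+1)}.\tag{1.3}$$
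The upper bound follows from the Cauchy–Schwarz inequality and holds for every $K$. For the lower bounds, take all $p_k$ equal to $1$, or all equal to $\lfloor\sqrt{2(m+1)/K}-\frac12\rfloor$.

## 2 Low-rank predicted decrease approximation

### 2.1 Model and basic properties

The following assumption is in force throughout.

**Assumption 1.** *$F$ is convex with an $L$-Lipschitz gradient, $m\ge1$, and $C$ is nonempty.*

For $Y\in C$, the optimality measure of [3] and its rank-restricted version are
$$S(Y)=\max_{U\in C}\langle\nabla F(Y),Y-U\rangle,\qquad S_r(Y)=\max_{U\in C,\ \operatorname{rank}(U-Y)\le r}\langle\nabla F(Y),Y-U\rangle .$$
Thus a $\frac1\gamma$-PDA step of rank at most $r$ exists at $Y$ if and only if $S_r(Y)\ge S(Y)/\gamma$. If $F^*$ is the optimal value, then $F(Y)-F^*\le S(Y)$, with equality for affine $F$.

**Definition 2.1** (rank-$r$ path). *A sequence $Y^0,Y^1,\dots$ in $C$ is a rank-$r$ path if $\operatorname{rank}(Y^{k+1}-Y^k)\le r$ and $F(Y^k)\le F(Y^0)$ for all $k$.*

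Every feasible descent method with updates of rank at most $r$ generates such a path, however it selects its directions and stepsizes.

The next lemma represents any move within $\mathcal B_d$ by $d$ independent plane rotations.

**Lemma 2.2.** *For $Y,P\in\mathcal B_d$, there are $E\in\mathbb R^{d\times2d}$ with $EE^T=I$ and angles $\theta_j\in[0,\pi/2]$ such that*
$$Y=E(\Pi_0\otimes I)E^T,\qquad P=E\Big(\sum_{j=1}^d\Pi_{\theta_j}\otimes e_je_j^T\Big)E^T.$$

*Proof.* The matrix obtained by stacking $Y^{1/2}$ on $(I-Y)^{1/2}$ has orthonormal columns. The projection $\tilde Y\in\mathbb S^{2d}$ onto its image has rank $d$ and leading block $Y$. Define $\tilde P$ in the same way. By the CS decomposition [12], for any two rank-$d$ orthogonal projections in $\mathbb R^{2d}$ there is an orthogonal $O$ with
$$O^T\tilde YO=\Pi_0\otimes I,\qquad O^T\tilde PO=\sum_j\Pi_{\theta_j}\otimes e_je_j^T,$$
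where the $\theta_j$ are the principal angles. Let $E$ consist of the first $d$ rows of $O$. □

The map $M\mapsto EME^T$ sends $\mathcal B_{2d}$ into $\mathcal B_d$ and does not increase rank.

### 2.2 Construction of PDA steps

> **lowRankDir**
>
> **Input:** $Y\in C$ and an integer $1\le t\le d$.
>
> (i) Find $P\in C$ attaining $S(Y)$. With $E$ and $\theta_j$ from Lemma 2.2, set
> $$\Delta_j=E\big((\Pi_{\theta_j}-\Pi_0)\otimes e_je_j^T\big)E^T.$$
>
> (ii) Find a vertex $v$ minimizing $\sum_jv_j\langle\nabla F(Y),\Delta_j\rangle$ over the polytope
> $$\Big\{v\in[0,1]^d:\ \sum_jv_j\mathcal D(\Delta_j)=0,\ \sum_jv_j=t\Big\}.$$
>
> **Output:** $U=Y+\sum_jv_j\Delta_j$.

**Theorem 2.3.** *For every $Y\in C$ and integer $1\le t\le d$, we have $S_{2(m+t)}(Y)\ge\frac tdS(Y)$.*

*Proof.* Since $\sum_j\Delta_j=P-Y$, the vector $\frac td\mathbf 1$ lies in the polytope. Hence $\langle\nabla F(Y),Y-U\rangle\ge\frac tdS(Y)$. Each matrix $(1-v_j)\Pi_0+v_j\Pi_{\theta_j}$ lies in $\mathcal B_2$, so $U\in\mathcal B_d$. Also $\mathcal D(U)=b$.

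A vertex has at most $m+1$ fractional coordinates. If it has none, its support has size $t$. Otherwise at most $t-1$ coordinates equal $1$. In either case at most $m+t$ coordinates are nonzero, and each $\Delta_j$ has rank at most two. □

### 2.3 Rank reduction

**Lemma 2.4.** *Let $\mathcal L$ be a linear map from $K$-tuples of symmetric matrices to $\mathbb R^m$, and let $\mathcal K=\{V\succeq0:\mathcal L(V)=0\}$.*

*(a) Every $V\in\mathcal K$ is a sum of at most $\operatorname{rank}V$ nonzero elements of $\mathcal K$, each of rank at most $R_m(K)/2$.*

*(b) If $V\in\mathcal K$ is nonzero and $\ell$ is linear, some $V'\in\mathcal K$ has trace one, rank at most $R_m(K)/2$, and $\ell(V')\ge\ell(V)/\operatorname{tr}V$.*

*Proof.* Let $V\ne0$. Among the nonzero $U\in\mathcal K$ with $\operatorname{im}U_k\subseteq\operatorname{im}V_k$ for all $k$, choose one of least rank, and put $p_k=\operatorname{rank}U_k$.

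Suppose that $\sum_kp_k(p_k+1)/2>m+1$. Then some nonzero tuple $H$ satisfies $\operatorname{im}H_k\subseteq\operatorname{im}U_k$, $\mathcal L(H)=0$ and $\operatorname{tr}H=0$. It has a negative eigenvalue, so there is a largest $\alpha>0$ with $U+\alpha H\succeq0$. This tuple has the trace of $U$ and smaller rank, a contradiction. Therefore $\operatorname{rank}U\le R_m(K)/2$.

Subtracting from $V$ the largest multiple of $U$ that preserves semidefiniteness lowers its rank, and (a) follows by induction. For (b), note that $V/\operatorname{tr}V$ is a convex combination of the summands normalized to trace one. □

With a single semidefinite bound, rank reduction has the expected effect.

**Proposition 2.5.** *If $C$ is replaced by a compact set $\{Y\succeq0:\mathcal D(Y)=b\}$, then a $\frac1d$-PDA step of rank at most $2\sqrt{m+1}$ exists at every feasible $Y$.*

*Proof.* We may assume $S(Y)>0$. Let $P$ attain $S(Y)$. Two positive semidefinite matrices are simultaneously congruent to diagonal matrices. Separating the positive and negative diagonal differences gives $P-Y=AA^T-BB^T$, where $BB^T\preceq Y$ and $A,B$ have at most $d$ columns in total.

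Put $\Psi(V)=AV_1A^T-BV_2B^T$. Then $Y+\Psi(V)\succeq0$ whenever $V\succeq0$ has trace one. Apply Lemma 2.4(b) to $V=(I,I)$, $\mathcal L=\mathcal D\circ\Psi$ and $\ell=-\langle\nabla F(Y),\Psi(\cdot)\rangle$, and use (1.3) with $K=2$. □

## 3 Lower bounds

### 3.1 Statement and basic estimates

The instances in the following theorem have affine objectives, and the center $I/2$ of the interval is feasible.

**Theorem 3.1.** *Let $K\ge2$, $R=R_m(K)$ and $r<R\le d$.*

*(a) For every $\kappa\ge12$, there are an instance of (1.1) with $F$ affine and $I/2\in C$, and a nonoptimal $Y^0\in C$, such that $2\|\nabla F\|_*\le\kappa S(Y^0)$ and*
$$S_r(Y^0)\le2R\,(\kappa/12)^{-1/(2K-2)}\,S(Y^0).$$

*(b) For every $0<\varepsilon\le\frac1{12}$, there are an instance with $F$ affine, $\|\nabla F\|_*\le1$ and $I/2\in C$, and a point $Y^0\in C$ with $F(Y^0)-F^*\ge2\varepsilon$, such that every rank-$r$ path from $Y^0$ needs at least*
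$$\frac{(12\varepsilon)^{-1/(4K-2)}}{56R}$$
*steps to halve the initial error.*

The choice $K=m+1$ covers every rank $r\le2m+1$.

The idea is to force several rotations to advance together while their angles stay on widely separated scales. We first set up the estimates that express this separation.

Fix $\rho\ge1$ and $0<\omega\le1$. Partition $\{1,\dots,n\}$ into nonempty *levels* numbered $1,2,\dots$, with index $1$ in the first level. Give each index $i$ of level $k$ the scale $s_i=\omega\rho^{1-k}$, and let $\Sigma=\operatorname{diag}(s)$. For $Y\in\mathcal B_{2n}$, write
$$Y=\begin{pmatrix}I-X&Z\\Z^T&W\end{pmatrix},\qquad Q(Y)=\sum_{i=1}^n\frac{X_{ii}+W_{ii}}{s_i^2}.$$
The function $Q$ is affine. A hat denotes rescaling, as in $\hat Z=\Sigma^{-1/2}Z\Sigma^{-1/2}$. Split $\hat Z=\hat Z^{\rm in}+\hat Z^{\rm out}$, where $\hat Z^{\rm in}$ keeps the entries whose two indices lie in the same level.

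We will use the two points
$$Y^0=\begin{pmatrix}I&0\\0&0\end{pmatrix},\qquad\bar Y=\begin{pmatrix}I-\Sigma^2/2&\Sigma/2\\\Sigma/2&\Sigma^2/2\end{pmatrix}.$$
The second is a direct sum of $2\times2$ blocks with trace one and determinant $s_i^2(1-s_i^2)/4\ge0$. Hence $\bar Y\in\mathcal B_{2n}$. Also $Q(Y^0)=0$ and $Q(\bar Y)=n$.

**Lemma 3.2.** *Every $Y\in\mathcal B_{2n}$ satisfies:*

*(a) $X\succeq ZZ^T$ and $W\succeq Z^TZ$;*

*(b) $\|\hat Z^{\rm out}\|^2\le Q(Y)/\rho$ and $\max\{\|\hat X\|,\|\hat W\|\}\le\omega Q(Y)$;*

*(c) $\operatorname{rank}(Y-Y^0)\ge2\operatorname{rank}Z$.*

*Proof.* The diagonal blocks of $Y-Y^2\succeq0$ are $X-X^2-ZZ^T$ and $W-W^2-Z^TZ$. This proves (a), and therefore
$$\sum_{i,j}Z_{ij}^2\,(s_i^{-2}+s_j^{-2})\le Q(Y).$$
For indices in different levels, $(s_is_j)^{-1}\le(s_i^{-2}+s_j^{-2})/\rho$. Thus $\|\hat Z^{\rm out}\|_F^2\le Q(Y)/\rho$. The matrix $\hat X$ is positive semidefinite with trace $\sum_iX_{ii}/s_i\le\omega Q(Y)$, and the same holds for $\hat W$. This proves (b).

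If $(x,y)$ lies in the kernel of $Y-Y^0$, then $Xx=Zy$ and $Z^Tx=-Wy$. Hence $x^TXx=x^TZy=-y^TWy$, which forces $Xx=Wy=0$. The kernel is therefore contained in $\ker Z^T\times\ker Z$, proving (c). □

All our instances are defined on $\mathcal B_{2n}$. To use them when $d>2n$, let the objective and the equations act on the leading principal submatrix, and pad $Y^0$ and $\bar Y$ with zeros. Passing to that submatrix preserves feasibility and does not increase the rank of an update.

### 3.2 Proof of Theorem 3.1

Take $p_1,\dots,p_K$ attaining (1.2), and use the nonzero ones as the level sizes. Then $n=R/2$. Put $\tau(Y)=Z_{11}/\omega$ and impose
$$Z_{ij}+Z_{ji}=\begin{cases}2s_i\tau(Y),&i=j,\\0,&i<j,\end{cases}\qquad\text{for $i,j$ in the same level.}\tag{3.1}$$
The equation for $i=j=1$ is trivial, so at most $m$ equations remain. They imply
$$x^T\hat Z^{\rm in}x=\tau(Y)\|x\|^2\quad\text{for all }x.\tag{3.2}$$
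The points $I/2$, $Y^0$ and $\bar Y$ are feasible. Define
$$F(Y)=\frac{Q(Y)}n-4\tau(Y).$$
Then $F(Y^0)=0$ and $F(\bar Y)=-1$, so $S(Y^0)=-F^*\ge1$. Moreover,
$$\|\nabla F\|_*\le\frac2n\sum_is_i^{-2}+\frac4\omega\le6\,\omega^{-2}\rho^{2K-2}.\tag{3.3}$$

**Part (a).** Take $\omega=1$ and $\rho=(\kappa/12)^{1/(2K-2)}$. By (3.3), $2\|\nabla F\|_*\le\kappa\le\kappa S(Y^0)$.

Let $Y\in C$ satisfy $\operatorname{rank}(Y-Y^0)<2n$. By Lemma 3.2(c), there is a unit vector $x$ with $\hat Zx=0$. Equation (3.2) and Lemma 3.2(b) give
$$\tau(Y)^2=(x^T\hat Z^{\rm out}x)^2\le Q(Y)/\rho .$$
Consequently,
$$F(Y^0)-F(Y)\le4\tau(Y)-\frac\rho n\tau(Y)^2\le\frac{4n}\rho=\frac{2R}\rho.$$
Since $S(Y^0)\ge1$, this proves (a).

**Part (b).** Take $\rho=(12\varepsilon)^{-1/(2K-1)}$ and $\omega=\rho^{-1/2}$. By (3.3), the objective $2\varepsilon F$ has a gradient of nuclear norm at most one, and its initial error is at least $2\varepsilon$. Scaling affects neither paths nor relative errors, so we continue with $F$.

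Lemma 3.2(a) and (3.1) give $Q\ge2n\tau^2$ on $C$. In particular $F\ge2\tau^2-4\tau\ge-2$. On the level set $\{F\le0\}$ we also have $Q\le4n\tau$, so $0\le\tau\le2$ and $Q\le8n$.

Let $Y,Y'\in C$ satisfy $Q(Y),Q(Y')\le8n$. Multiplying $Y'-Y$ on both sides by $\operatorname{diag}(\Sigma^{-1/2},\Sigma^{-1/2})$ gives
$$\begin{pmatrix}0&A\\A^T&0\end{pmatrix}+\begin{pmatrix}0&B\\B^T&0\end{pmatrix}+\begin{pmatrix}\hat X-\hat X'&0\\0&\hat W'-\hat W\end{pmatrix},\tag{3.4}$$
where $A$ and $B$ are the increments of $\hat Z^{\rm in}$ and $\hat Z^{\rm out}$.

By (3.2), all singular values of the first matrix are at least $|\tau(Y')-\tau(Y)|$. By Lemma 3.2(b), the second has norm at most $2\sqrt{8n/\rho}\le6n/\sqrt\rho$. The blocks of the third are differences of positive semidefinite matrices of norm at most $8n\omega$, so its norm is at most $8n/\sqrt\rho$. It follows that
$$\operatorname{rank}(Y'-Y)<2n\quad\Longrightarrow\quad|\tau(Y')-\tau(Y)|\le\frac{14n}{\sqrt\rho}.\tag{3.5}$$
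Halving the initial error requires $F\le-\frac12$, and hence $\tau\ge\frac18$. Since $\tau(Y^0)=0$, this takes at least $\sqrt\rho/(112n)=\sqrt\rho/(56R)$ steps. □

**Remark 3.3** (Methods that leave the level set). *One more equation removes the need for the condition $F(Y^k)\le F(Y^0)$. Add $Q(Y)=n$ to (3.1), minimize $-\tau$, and start from the diagonal part of $\bar Y$. Then (3.5) holds for all pairs of feasible points, and $\tau(\bar Y)=\frac12$. So every feasible sequence with updates of rank below $2n$ becomes arbitrarily slow as $\rho\to\infty$.*

**Remark 3.4** (Rescaling the iterate). *Conditional gradient methods also rescale $Y$. In dimension $2n+2(r+1)$, arbitrarily slow descent persists even if we only require that $Y'-\alpha Y-\beta I$ have rank at most $r$ for some scalars $\alpha,\beta$.*

*To see this, append diagonal blocks $Y_+,Y_-$ of order $r+1$, initially $I$ and $0$, and add $\Lambda(\operatorname{tr}(I-Y_+)+\operatorname{tr}Y_-)$ to $F$. On the level set, both traces are at most $2/\Lambda$. The two new blocks of $Y'-\alpha Y-\beta I$ are singular, so $|1-\alpha-\beta|$ and $|\beta|$ are at most $2(1+|\alpha|)/\Lambda$. Thus $Y'-Y$ is within $O(1/\Lambda)$ of a matrix of rank at most $r$. For large $\Lambda$, (3.4) then gives $|\tau(Y')-\tau(Y)|\le15n/\sqrt\rho$.*

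### 3.3 The optimal approximation factor

Let $\varphi(d,m,r)$ be the infimum of $S_r(Y)/S(Y)$ over all instances of (1.1) and all nonoptimal $Y\in C$.

**Theorem 3.5** (sharp threshold).

*(a) If $r\le2m+1<d$, then $\varphi(d,m,r)=0$.*

*(b) If $d\ge4m+2$, $2m+2\le r\le d$ and $t=\lfloor r/2\rfloor-m$, then*
$$\frac td\le\varphi(d,m,r)\le\frac{64\,t}d.$$

*Proof.* For (a), take $K=m+1$ and let $\kappa\to\infty$ in Theorem 3.1(a). The first inequality in (b) is Theorem 2.3.

For the second, put $n=\lfloor d/2\rfloor$ and $N=n-m\ge d/4$. Let the first level be $\{1,\dots,N\}$, followed by $m$ levels of size one. Take $\omega=1$ and $\rho=nN^2$. Let $Z_1$ be the leading $N\times N$ block of $Z$, and redefine $\tau=\operatorname{tr}Z_1/N$. Impose the $m$ equations $Z_{ii}=s_i\tau$ for $i>N$. Write $Q=Q_1+Q_2$, where $Q_1$ collects the terms of the first level, and set
$$F=\frac{Q_1}N+\frac{Q_2}m-8\tau.$$
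Then $F(Y^0)=0$ and $F(\bar Y)=-2$, so $S(Y^0)\ge2$.

Let $Y\in C$ satisfy $F(Y)\le0$ and $\operatorname{rank}(Y-Y^0)\le r$. Off-diagonal entries of $Y$ are at most $\frac12$, so $\tau\le\frac12$ and $Q\le4n$. Lemma 3.2 gives $\|\hat Z^{\rm out}\|\le2/N$ and $\operatorname{rank}\hat Z\le m+t$. Hence $\hat Z^{\rm in}=\operatorname{diag}(Z_1,\tau I_m)$ has at most $m+t$ singular values greater than $2/N$.

If $\tau\le4/N$, then $-F(Y)\le32/N$. Otherwise, at most $t$ singular values of $Z_1$ exceed $2/N$, and
$$N\tau\le\|Z_1\|_*\le\sqrt t\,\|Z_1\|_F+2\le\sqrt t\,\|Z_1\|_F+N\tau/2.$$
By Lemma 3.2(a), $Q_1\ge2\|Z_1\|_F^2\ge N^2\tau^2/(2t)$. Therefore
$$-F(Y)\le8\tau-\frac{N\tau^2}{2t}\le\frac{32t}N.$$
The two cases together give $S_r(Y^0)/S(Y^0)\le16t/N\le64t/d$. □

## 4 Upper bounds below the threshold

We now show that the exponents in Theorem 3.1 are nearly exact. This section uses strict feasibility.

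**Assumption 2.** *There are $\sigma\in(0,\frac12]$ and $Y^\circ\in C$ with $\sigma I\preceq Y^\circ\preceq(1-\sigma)I$.*

The *condition number* at a nonoptimal point $Y$ is $\|\nabla F(Y)\|_*/(\sigma S(Y))$. In Theorem 3.1(a) we have $\sigma=\frac12$, and this number is at most $\kappa$.

**Theorem 4.1.** *Suppose that Assumption 2 holds, $K\ge2$ and $r\ge R_m(K)$. Let $Y\in C$ be nonoptimal with condition number at most $\kappa$, and put $\rho=(2\kappa)^{1/(2K-2)}$.*

*(a) We have $S_r(Y)\ge\dfrac{S(Y)}{2d(1+\rho)}$.*

*(b) If $F$ is affine, some rank-$r$ path from $Y$ with at most $6d\sqrt\rho$ steps decreases $F$ by at least $S(Y)/12$.*

*Proof.* We express a good direction using only $K$ rotation angles, and then apply rank reduction.

**Rounding the angles.** Put $G=\nabla F(Y)$, and let $P$ attain $S(Y)$. Two points of $\mathcal B_d$ are at spectral distance at most one, so $S(Y)\le\|G\|_*$. Define
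$$\xi=\frac1{2\kappa\sigma}\le\frac{S(Y)}{2\|G\|_*}\le\frac12,\qquad\eta=\xi\sigma=\frac1{2\kappa}\le\frac14,\qquad P'=(1-\xi)P+\xi Y^\circ.$$
Then $P'\in C$, $\eta I\preceq P'\preceq(1-\eta)I$, and
$$\langle G,Y-P'\rangle\ge S(Y)-\xi\|G\|_*\ge S(Y)/2.\tag{4.1}$$
Applying Lemma 2.2 to $Y$ and $(P'-\eta I)/(1-2\eta)$ gives
$$P'-Y=E\Big(\sum_jN_j\otimes e_je_j^T\Big)E^T,\qquad N_j=\begin{pmatrix}-a_j&z_j\\z_j&a_j\end{pmatrix},$$
where $a_j=\eta+(1-2\eta)\sin^2\theta_j$ and $z_j=(1-2\eta)\sin\theta_j\cos\theta_j$. In particular, $\eta\le a_j\le1$ and $0\le z_j\le\sqrt{a_j}$.

For $1\le k<K$, let $h_k=\rho^{-k}$, and define
$$M_k=\frac{h_k}{1+h_k^2}\begin{pmatrix}-h_k&1\\1&h_k\end{pmatrix},\qquad M_K=\begin{pmatrix}-1&0\\0&1\end{pmatrix}.$$
Each of these matrices equals $\Pi_\theta-\Pi_0$, with $\tan\theta=h_k$ or $\theta=\pi/2$. Since $h_{K-1}=\sqrt\eta$, for each $j$ we can choose $k(j)<K$ such that $h=h_{k(j)}$ satisfies $h\le\sqrt{a_j}\le\rho h$. Then
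$$N_j=\lambda_jM_{k(j)}+\nu_jM_K,\qquad\lambda_j=\frac{z_j(1+h^2)}h\ge0,\qquad\nu_j=a_j-z_jh\ge0,$$
and $\lambda_j+\nu_j=z_j/h+a_j\le\rho+1$.

Define
$$\Psi(V)=E\Big(\sum_{k=1}^KM_k\otimes V_k\Big)E^T,\qquad\bar V_k=\sum_{j:\,k(j)=k}\lambda_je_je_j^T\ \ (k<K),\qquad\bar V_K=\operatorname{diag}(\nu).$$
We have $\Psi(\bar V)=P'-Y$, $\operatorname{tr}\bar V\le d(1+\rho)$ and $\operatorname{rank}\bar V\le2d$. Also $\operatorname{rank}\Psi(V)\le2\operatorname{rank}V$ for every $V$. We will use Lemma 2.4 with $\mathcal L=\mathcal D\circ\Psi$.

**Part (a).** For every unit vector $u$,
$$\Pi_0\otimes I+(\Pi_\theta-\Pi_0)\otimes uu^T=\Pi_0\otimes(I-uu^T)+\Pi_\theta\otimes uu^T$$
is a projection. By spectral decomposition and convexity, $Y+\Psi(V)\in\mathcal B_d$ whenever $V\succeq0$ has trace one. The claim now follows from (4.1) and Lemma 2.4(b), applied to $\bar V$ and $\ell=-\langle G,\Psi(\cdot)\rangle$.

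**Part (b).** By Lemma 2.4(a), $\bar V=V^1+\dots+V^J$ with $J\le2d$ and $V^i\succeq0$, where each $\Psi(V^i)$ has rank at most $r$ and lies in $\ker\mathcal D$. Order the terms by increasing $\langle G,\Psi(V^i)\rangle$. These numbers have a negative sum, so all their partial sums are nonpositive.

Let $T=\lceil2\sqrt\rho\rceil\le3\sqrt\rho$. The path consists of sweeps $l=0,\dots,T-1$. For sweep $l$, put
$$\alpha=\frac{l^2}{6T^2},\qquad\delta=\frac{2l+1}{6T^2}.$$
The sweep starts at $Y+\alpha\Psi(\bar V)$ and adds $\delta\Psi(V^1),\dots,\delta\Psi(V^J)$ in turn.

The path has at most $6d\sqrt\rho$ steps, satisfies the equations, and keeps $F\le F(Y)$. It ends at $Y+(P'-Y)/6$, which gives the claimed decrease by (4.1). It remains to verify the semidefinite bounds.

Each point of sweep $l$ equals $E\tilde YE^T$, where
$$\tilde Y=\Pi_0\otimes I+\sum_kM_k\otimes(\alpha\bar V_k+\delta V_k)\qquad\text{for some }0\preceq V\preceq\bar V.$$
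For $k<K$, put $\beta_k=(1+l/6)h_k$, and define
$$\Gamma_k=\frac{h_k}{1+h_k^2}\operatorname{diag}\Big(h_k+\frac1{\beta_k},\ \beta_k-h_k\Big),\qquad\Gamma_K=\operatorname{diag}(1,0).$$
For every $k$, both $\Gamma_k$ and $M_k+\Gamma_k$ are positive semidefinite. Hence
$$M_k\otimes V_k\succeq-\Gamma_k\otimes V_k\succeq-\Gamma_k\otimes\bar V_k.$$
Since the $\bar V_k$ are diagonal, $\tilde Y$ dominates the direct sum over $j$ of the matrices
$$\begin{pmatrix}1-(\alpha+\delta)a_j-\delta z_j/\beta_{k(j)}&\alpha z_j\\\alpha z_j&\alpha a_j-\delta\,l\,z_jh_{k(j)}/6\end{pmatrix}.$$
We have $\alpha+\delta\le\frac16$ and
$$\frac{\delta z_j}{\beta_{k(j)}}\le\frac{\rho(2l+1)}{T^2(l+6)}\le\frac12,$$
so the first diagonal entry is at least $\frac13$. Since $\delta l/6\le\alpha/2$ and $z_jh_{k(j)}\le a_j$, the second is at least $\alpha a_j/2$. The determinant is thus at least $\alpha a_j/6-\alpha^2z_j^2\ge0$. This proves $\tilde Y\succeq0$.

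Finally, conjugation by a plane rotation through $\pi/2$ maps $\Pi_0$ to $I-\Pi_0$ and each $M_k$ to $-M_k$. So $I-\tilde Y$ is orthogonally similar to $\tilde Y$, and $\tilde Y\in\mathcal B_{2d}$. □

**Corollary 4.2** (exponents below the threshold). *Fix $d\ge2m+2$ and $R_m(2)\le r\le2m+1$. Let $K$ be the largest integer with $R_m(K)\le r$.*

*(a) Under Assumption 2, the supremum of $S(Y)/S_r(Y)$ over instances and points with condition number at most $\kappa$ is*
$$\Omega\big(\kappa^{1/(2K)}\big)\quad\text{and}\quad O\big(\kappa^{1/(2K-2)}\big)\qquad(\kappa\to\infty).$$

*(b) Fix $\sigma$ in Assumption 2, and consider affine objectives with $\|\nabla F\|_*\le1$. The worst-case length of a shortest rank-$r$ path reaching error at most $\varepsilon$ is*
$$\Omega\big(\varepsilon^{-1/(4K+2)}\big)\quad\text{and}\quad O\big(\varepsilon^{-1/(4K-4)}\log(1/\varepsilon)\big)\qquad(\varepsilon\to0).$$

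*If $r/\sqrt m\to\infty$ and $r/m\to0$, both exponents of $\kappa$ are asymptotic to $4m/r^2$, and both exponents of $1/\varepsilon$ are asymptotic to $2m/r^2$.*

*Proof.* The lower bounds are Theorem 3.1 with $K+1$ in place of $K$. The upper bound in (a) is Theorem 4.1(a). In (b), the initial error is at most one. While the error exceeds $\varepsilon$, Theorem 4.1(b) applies with $\kappa=1/(\sigma\varepsilon)$ and multiplies it by at most $11/12$.

For the last claim, (1.3) gives $K\le r/2$ and
$$\sqrt{8K(m+1)}-3K\le r<\sqrt{8(K+1)(m+1)}.$$
In the stated regime $K\to\infty$ and $K/m\to0$, so $K\sim r^2/(8m)$. □

## 5 Applications to PDA methods

### 5.1 Smooth convex objectives

The squared Frobenius diameter of $\mathcal B_d$ is at most $d$. By [3, Theorem 2.9], exact line search along $\frac1\gamma$-PDA steps therefore gives
$$F(Y^{k+1})-F^*\le\frac{2\gamma}{k+2\gamma}\Big(\frac{2\gamma-2}{k+1}\big(F(Y^0)-F^*\big)+\gamma Ld\Big).\tag{5.1}$$
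With **lowRankDir** and $t=1$, this holds with $\gamma=d$ and updates of rank at most $2m+2$.

If $r\le2m+1<d$, no feasible descent method with updates of rank at most $r$ satisfies (5.1) on all instances with a constant $\gamma=\gamma(d,m)$. Indeed, for $L=0$, such an estimate would bound the number of steps needed to halve the error, contrary to Theorem 3.1(b).

A smaller rank can suffice for a prescribed accuracy. Suppose that Assumption 2 holds, $\|\nabla F\|_*\le B$ on $C$, and $0<\varepsilon\le B$. Take
$$K=1+\Big\lceil\tfrac12\log_2\tfrac{2B}{\sigma\varepsilon}\Big\rceil$$
in Theorem 4.1(a). Until the error falls to $\varepsilon$, estimate (5.1) holds with $\gamma=6d$ and updates of rank $O\big(\sqrt{m\log(B/(\sigma\varepsilon))}\big)$.

### 5.2 The partially strongly convex model

Consider the model $\min_x\{f(\mathbf Ax)+g(\mathbf Bx)\}$ of [3, Section 3], with $f$ proper, closed and strongly convex, $\mathbf A$ of full row rank, and $g$ the nuclear norm on $\mathbb S^d$. The dual variable $z$ satisfies $-I\preceq z\preceq I$ and $m=\dim\ker\mathbf A$ homogeneous equations. The substitution $z=2Y-I$ gives (1.1) with $\sigma=\frac12$. Thus the primal-dual $O(1/k)$ estimate of [3, Theorem 3.10] holds with $\gamma=d$ and dual updates of rank at most $2m+2$.

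The instances of Theorem 3.1 are duals of this kind. Their equations involve only off-diagonal entries, so they read $\langle D_i,z\rangle=0$ for suitable $D_1,\dots,D_m$. Take $x=(x_0,\dots,x_m)$, let $f$ be the indicator of $\{1\}$, and put $\mathbf Ax=x_0$ and $\mathbf Bx=-x_0\nabla F+\sum_ix_iD_i$. The dual then minimizes $\langle\nabla F,z\rangle$ over the same feasible set. The threshold $2m+2$ is therefore already attained within the model of [3].

## 6 Conclusion

The sparse PDA construction of [3] extends to matrix intervals at the cost of doubling the size of the working set. For a guarantee independent of the data, this cost cannot be reduced even by one. We end with three comments.

- Avoiding false stationary points is much easier than certifying progress. Under strict feasibility, rank $R_m(2)\le4\sqrt{m+1}$ provides a descent direction at every nonoptimal point, while a uniform factor requires rank $2m+2$.

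- The obstruction needs both semidefinite bounds. In Lemma 3.2, one bound controls the rows of $Z$ and the other controls its columns. With only one bound, Proposition 2.5 gives a uniform factor at rank $O(\sqrt m)$.

- The exponents in Corollary 4.2 match asymptotically, but their exact values for each pair $(m,r)$ remain open. The paths in Theorem 4.1(b) stay in the initial level set and need not be monotone. We do not know whether monotone paths of the same rank attain the same bound.
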